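\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{A Short Proof of the Corrected InMASS Limit Theorem for the
Conditional Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Borrowing from completed trials is attractive when a new trial cannot recruit
enough participants, but the resulting confidence intervals are only as
reliable as the limit theorem behind them. This study revisits the main
theorem of Hanada and Kojima (2025), which asserts consistency, consistent
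variance estimation, and asymptotic normality for their InMASS estimator. That
theorem is false as printed. Its hypotheses do not identify the target effect,
and even when every trial is randomized, the studentized estimator can
converge to $N(0,2)$. We prove all three conclusions when the pooled records
are random samples, under an identification condition that is both necessary
and sufficient. The proof takes half a page and uses the classical law of
large numbers, the classical central limit theorem, and one inequality. The
argument extends to records reconstructed from aggregate data. For a correctly
specified reconstruction, both consistency statements survive, while the
normal limit requires an explicit shift and scale.
\end{abstract}

\section{Introduction}
Trials in small populations often end with too few participants to settle the
comparison for which they were designed. Completed trials can supply further
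information, although they usually publish only aggregate data (AD) and no
individual participant data (IPD). \citet{hanada2025}, hereafter HK, introduced
InMASS for this situation. The method simulates IPD from a meta-regression,
pools them with the target trial, and weights each record by a density ratio.
Theorem~1 of HK states that the weighted difference in means is consistent for
the conditional average treatment effect (CATE) of the target population, that
its variance estimator is consistent, and that the studentized difference is
asymptotically standard normal.

Several lines of earlier work bear on this statement. \citet{geweke1989} proved
the three analogous conclusions for a self-normalized importance sampling mean
of one random sample; see also \citet[Chapter~9]{owen2013}.
\citet{shimodaira2000} used such weights under covariate shift. When a fixed
number of records is drawn from each component of a mixture, the variance is
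known to be at most that under random sampling \citep{veach1997,owen2000}.
Simulation from a fitted model has the opposite effect and can double the
variance \citep{raab2016,awan2020}. Causally interpretable meta-analysis places
its transfer assumptions on potential outcomes \citep{dahabreh2023}, and
\citet{shi2026} developed an AD version, based on a different estimator, that
propagates the sampling error of the reported summaries. We know of no proof of
the InMASS theorem other than the argument given by HK.

This study makes three contributions. First, Theorem~\ref{th1} gives a short
proof of all three conclusions for randomly sampled records, with no additional
moments and no restriction on the relative group sizes. Second,
Theorem~\ref{th2} covers reconstructed records, heterogeneous trials, and a
target trial of bounded size. Third, Propositions~\ref{prop1} and~\ref{prop2}
show that the printed statement is false. Thus we do not prove that statement
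verbatim, and no proof of it can exist. Our theorems correct it in three places,
and we show that none of the three corrections can be omitted.

The proof of Theorem~\ref{th1} is the classical importance sampling argument,
applied to each treatment group separately, and we claim no novelty for that
device. The simplification over HK comes from separating estimation from
identification. Their proposition on reconstruction, their identification
lemma, their condition (C1), and their appeal to the Lindeberg condition all
drop out. Theorem~\ref{th2} needs Lindeberg's theorem again, but it uses no
result of HK either.

Section~\ref{sec-prelim} fixes the notation and the statement under study.
Section~\ref{sec-method} presents the two theorems, and
Section~\ref{sec-studies} gives the counterexamples.
Section~\ref{sec-discussion} discusses the scope of the results. All proofs are
collected in Appendix~\ref{app}.

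\section{Preliminaries}\label{sec-prelim}

\subsection{Estimand: Target effect and observable contrast}
Let $X$ denote the covariates, $Z\in\{0,1\}$ the group, $Y_0$ and $Y_1$ the
potential outcomes, and $Y=Y_Z$ the observed outcome. We write $P_T$ for the
distribution in the target trial $T$, $P_{\cM}$ for that in the source trials
$\cM=\{S_1,\dots,S_K\}$, and $P_{\cS}$ for that of the pooled records. Let
$\E_{Tj}$ denote expectation under $P_T(\,\cdot\mid Z=j)$, and put
\[
 \delta_T=\E_T[Y_1-Y_0],\qquad \mu_j=\E_{Tj}[Y],\qquad
 \Delta_T=\mu_1-\mu_0 .
\]
Here $\delta_T$ is the CATE, and $\Delta_T$ is its observable counterpart.

Three conventions hold throughout. The potential outcomes are integrable. The
outcome is not constant in either target group, which is automatic for the
continuous outcomes of HK. Finally, $0<P_T(Z=1)<1$, since otherwise all weights
in one group vanish and the estimator below is undefined.

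\subsection{Assumptions and the statement under study}
Group $j$ consists of $N_j$ pooled records, and all limits are taken as
$N_0,N_1\to\infty$. Record $i$ has covariates $X_i$, an observed or
reconstructed outcome $\hat Y_i$, and a weight $w_i$ equal to the density ratio
$dP_T(x,z)/dP_{\cS}(x,z)$ at $(X_i,j)$. Write $\av{U}_j$ for the average of
$U_i$ over group $j$, and set $r_i=\hat Y_i-\mu_j$. The quantities defined by HK
are $\tilde N_j=N_j\av{w}_j$ and
\begin{align*}
 \bar Y_j&=\frac{\av{w\hat Y}_j}{\av{w}_j},&
 \sigma_{Rj}^2&=\frac{\av{w^2r^2}_j}{\av{w}_j},&
 \hat\sigma_{Rj}^2&=\frac{\av{w^2(\hat Y-\bar Y_j)^2}_j}{\av{w}_j},\\
 \hat\delta_R&=\bar Y_1-\bar Y_0,&
 \sigma_R^2&=\sum_{j=0}^1\frac{\sigma_{Rj}^2}{\tilde N_j},&
 \hat\sigma_R^2&=\sum_{j=0}^1\frac{\hat\sigma_{Rj}^2}{\tilde N_j}.
\end{align*}
A statistic with a zero denominator is set to zero; in our theorems this event
has probability tending to zero. The hypotheses of HK are the following.
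\begin{enumerate}
 \item[(A1)] \textbf{One randomized study}: In some study, both groups have
 positive probability and $Z$ is independent of $(Y_0,Y_1)$.
 \item[(A2)] \textbf{Covariate shift}: $P_T(Y\mid X,Z)=P_{\cM}(Y\mid X,Z)$.
 \item[(C1)] \textbf{Consistent summaries}: The covariate means and variances
 reported by a source trial are consistent as that trial grows.
 \item[(C2)] \textbf{Bounded weights}: The density ratio exists and is at most a
 constant $W$. As in the proof of HK, $W$ does not depend on the sample sizes.
\end{enumerate}
From these hypotheses, Theorem~1 of HK draws three conclusions.
\begin{enumerate}
 \item[(I)] $\hat\delta_R\to_p\delta_T$.
 \item[(II)] $\hat\sigma_{Rj}^2-\sigma_{Rj}^2\to_p0$ for $j=0,1$, and hence
 $\hat\sigma_R^2-\sigma_R^2=o_p(\tilde N_1^{-1}+\tilde N_0^{-1})$.
 \item[(III)] If $\E_T[Y^2]<\infty$, then
 $(\hat\delta_R-\delta_T)/\hat\sigma_R\to_dN(0,1)$.
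\end{enumerate}
HK phrase (II) as convergence of $\hat\sigma_R^2$ to $\sigma_R^2$. We use the
stronger groupwise form that appears in their proof.

One normalization shortens the formulas. In group $j$, the density ratio has
mean $c_j=P_T(Z=j)/P_{\cS}(Z=j)$, which lies between $P_T(Z=j)$ and $W$.
Dividing the weights of that group by $c_j$ leaves $\hat\delta_R$, $\sigma_R$,
and $\hat\sigma_R$ unchanged, and affects neither (II) nor the boundedness of
the weights. After enlarging $W$, we therefore take
\begin{equation}\label{eq-weight}
 w_i=\frac{dP_T(x\mid Z=j)}{dP_{\cS}(x\mid Z=j)}\bigg|_{x=X_i}\le W .
\end{equation}

\section{Methods}\label{sec-method}

\subsection{Overview of the proof}
The argument has three steps.
\begin{enumerate}
 \item[(1)] \textbf{Transfer}: The weights turn expectations in group $j$ into
 target expectations. Hence $w_ir_i$ is centered and $\bar Y_j\to_p\mu_j$.
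 \item[(2)] \textbf{Recentering}: A deterministic inequality bounds the cost of
 replacing $\mu_j$ by $\bar Y_j$ in the variance. It involves first moments
 only.
 \item[(3)] \textbf{Combination}: The standardized difference combines two
 independent, asymptotically standard normal variables, with coefficients whose
 squares sum to one.
\end{enumerate}
Potential outcomes play no part in these steps. They enter only through the
following assumption.
\begin{enumerate}
 \item[(A3)] \textbf{Identification}: $\Delta_T=\delta_T$.
\end{enumerate}
This holds whenever the study in (A1) is the target trial, because then
$\mu_j=\E_T[Y_j\mid Z=j]=\E_T[Y_j]$.

\subsection{Importance weighting for randomly sampled records}
The theorem of HK names no sampling model. Its proof treats the records as
independent and replaces averages over group $j$ by expectations under
$P_{\cS}(\,\cdot\mid Z=j)$. We formalize this as follows.
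\begin{enumerate}
 \item[(S1)] \textbf{Random sampling}: The records are independent, and those of
 group $j$ have distribution $P_{\cS}(\,\cdot\mid Z=j)$, where $P_{\cS}$ is a
 fixed mixture of $P_T$ and $P_{\cM}$.
\end{enumerate}
A single random sample from $P_{\cS}$ reduces to (S1) on conditioning on the
assignments.

\begin{theorem}[Consistency and asymptotic normality]\label{th1}
Under (A2), (C2), and (S1), conclusions (I)--(III) hold with $\Delta_T$ in place
of $\delta_T$. Consequently, all three hold for $\delta_T$ if and only if (A3)
holds. In particular, they hold when the target trial is randomized.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

As in the statement of HK, conclusions (I) and (II) require no finite variance,
and $N_1/N_0$ need not converge or stay bounded.

\subsection{Extend to reconstructed records}
In InMASS itself, the trial sizes are fixed and the reconstructed outcomes share
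one fitted regression. The following model includes both features. Let $\E^*$
and $\V^*$ denote expectation and variance given the AD, and put
$m_j(x)=\E_{Tj}[Y\mid X=x]$.
\begin{enumerate}
 \item[(S2)] \textbf{Reconstruction}: Given the AD, the records are independent.
 Their conditional covariate distributions are arbitrary, and
 $P_{\cS}(x\mid Z=j)$ in \eqref{eq-weight} is the average of these distributions
 over group $j$. Each record is designated in advance as observed or
 reconstructed. Given $X_i$ and the AD, an observed outcome follows the common
 conditional distribution in (A2), whereas a reconstructed outcome is
 \[
  \hat Y_i=\hat m_j(X_i)+\kappa_iG_i .
 \]
 Here $\hat m_j$ and $\kappa_i\ge0$ are determined by the AD, and
 $G_i\sim N(0,1)$ is independent of $X_i$ and the AD.
 \item[(R1)] \textbf{Consistent fit}: $\E_{Tj}[(\hat m_j(X)-m_j(X))^2]\to_p0$ for
 $j=0,1$, where the integral is over $X$ only.
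 \item[(R2)] \textbf{Stable noise}: The variables $\kappa_i^2$, over all
 reconstructed records and all sample sizes, are uniformly integrable.
\end{enumerate}
HK take $\hat m_j$ to be a linear predictor with consistent coefficients. Then
(R1) holds if the linear model is correct and its regressors are square
integrable under $P_T$. Their $\kappa_i^2$ is at most a reported sample
variance, and hence at most twice an average of squared source outcomes.
Averages of identically distributed integrable variables are uniformly
integrable, so (R2) holds if the source participants follow $P_{\cM}$ and
$\E_{\cM}[Y^2]<\infty$.

Let $b_i=\hat m_j(X_i)-m_j(X_i)$ for a reconstructed record and $b_i=0$ for an
observed one. Define
\begin{gather*}
 \xi_i=w_i(r_i-b_i),\qquad v_j=\av{\V^*[\xi]}_j,\qquad
 q_j=\av{\E^*[\xi^2]}_j,\\
 B=\frac{\av{wb}_1}{\av{w}_1}-\frac{\av{wb}_0}{\av{w}_0},\qquad
 \rho=\left(\frac{v_1/N_1+v_0/N_0}{q_1/N_1+q_0/N_0}\right)^{1/2}\le1 .
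\end{gather*}
The shift $B$ is the error inherited from the meta-regression. The scale $\rho$
measures the gain from fixing the trial sizes.

\begin{theorem}[Reconstructed records]\label{th2}
Under (A2), (C2), (S2), (R1), and (R2), conclusions (I) and (II) hold with
$\Delta_T$ in place of $\delta_T$. If, in addition, $\E_T[Y^2]<\infty$ and
$1/v_j=O_p(1)$ for $j=0,1$, then
\begin{equation}\label{eq-clt}
 \frac{\hat\delta_R-\Delta_T-B}{\rho\,\hat\sigma_R}\to_dN(0,1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The condition on $v_j$ excludes degeneracy. For example, if every outcome has
variance at least $c>0$ given its covariates and the AD, then
$v_j\ge c\,\E^*\av{w^2}_j\ge c$, because $\E^*\av{w}_j=1$. No individual trial
is required to grow. By \eqref{eq-clt}, conclusion (III) is recovered when
\begin{equation}\label{eq-three}
 \Delta_T=\delta_T,\qquad B/\hat\sigma_R\to_p0,\qquad \rho\to_p1 .
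\end{equation}

\section{Analytical studies}\label{sec-studies}
We now show that none of the three requirements in \eqref{eq-three} can be
deleted. Section~\ref{sec-ident} treats the first, and Section~\ref{sec-cover}
treats the other two.

\subsection{Identification}\label{sec-ident}

\begin{prop}[Non-identifiability of the CATE]\label{prop1}
Consider a model that satisfies (A1), (A2), (C1), and (C2), where the study in
(A1) is a source trial. There is a second such model with the same distribution
of all observable data and a different value of $\delta_T$. Hence no estimator
is consistent for $\delta_T$ under these hypotheses alone.
\end{prop}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Example~\ref{ex1} below is a model of this kind. Lemma~1 of HK asserts (A3)
without randomization of the target trial. Its proof applies (A2) to $Y_1-Y_0$,
although (A2) restricts only the observed outcome.

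\subsection{Coverage when every trial is randomized}\label{sec-cover}

\begin{example}[Estimated regression]\label{ex1}
There are no covariates, all trials are randomized, and $Y_0=Y_1\sim N(0,1)$
independently across participants. Each of the $K$ source trials has $n$
participants per group, with $n\ge2$ fixed, and the target trial has $t$ per
group. Let $K\to\infty$ and $t/(t+Kn)\to\lambda\in[0,1)$. The meta-regression on
an intercept and the group indicator is fitted by least squares, which is
efficient because the trials have equal variances. Thus $\hat m_j$ is the mean
of the $Kn$ source outcomes in group $j$. Finally, $\kappa_i^2$ is the sample
variance reported for the trial and group of record $i$.
\end{example}

\begin{example}[Fixed trial sizes]\label{ex2}
The covariate $X$ is uniform on $\{-1,1\}$ in the target trial and equals $1$ in
the source trials. All trials are randomized, and $Y_0=Y_1=X+\varepsilon$ with
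independent $\varepsilon\sim N(0,1)$. Exactly half of each group comes from the
target trial. The reconstruction is exact, that is, $\hat m_j(x)=x$ and
$\kappa_i=1$.
\end{example}

\begin{prop}[Failure of the standard normal limit]\label{prop2}
Both examples satisfy (A1), (A2), (A3), (C1), and (C2). The statistic
$(\hat\delta_R-\delta_T)/\hat\sigma_R$ converges in distribution to
$N(0,2-\lambda)$ in Example~\ref{ex1} and to $N(0,5/6)$ in Example~\ref{ex2}.
\end{prop}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Example~\ref{ex1} adapts the variance doubling in \citet[Example~1]{awan2020} to
InMASS. Its regression coefficients are unbiased and consistent, as HK require.
Nevertheless, for a target trial of fixed size, the nominal $95\%$ interval has
limiting coverage $2\Phi(1.96/\sqrt2)-1\approx0.83$, where $\Phi$ is the
standard normal distribution function.

\section{Discussion}\label{sec-discussion}
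This study reduces the InMASS limit theorem to two one-sample problems.
Theorem~\ref{th1} obtains all three conclusions for randomly sampled records and
determines exactly when the limit is the CATE. Theorem~\ref{th2} shows that a
consistent reconstruction preserves consistency, whatever distribution is used
to simulate the covariates, provided that the weights refer to that distribution
and remain bounded. Propositions~\ref{prop1} and~\ref{prop2} explain why the
printed statement had to change.

The results have limitations. Conditions (R1) and (R2) and the nondegeneracy of
$v_j$ are not among the listed hypotheses of HK, and we do not claim that they
are the weakest possible. As in the theorem of HK, the density ratio is taken as
known. Moreover, $B$ and $\rho$ involve unknown quantities, so \eqref{eq-clt}
does not by itself give a confidence interval. A practical interval must also
account for the sampling error of the meta-regression and of the estimated
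weights.

\appendix
\section{Appendix}\label{app}

\subsection{Proofs}
We omit the subscript of $\av{\cdot}_j$ while the group is fixed.

\begin{proof}[Proof of Theorem~\ref{th1}]
Fix $j$. By (A2) and \eqref{eq-weight},
$\E[w_if(X_i,\hat Y_i)]=\E_{Tj}[f(X,Y)]$ for every nonnegative or integrable
$f$. Taking $f=1$, $y-\mu_j$, and $|y-\mu_j|$, the law of large numbers gives
\begin{equation}\label{eq-lln}
 \av{w}\to_p1,\qquad \av{wr}\to_p0,\qquad \av{w|r|}=O_p(1).
\end{equation}
Hence $D_j=\bar Y_j-\mu_j=\av{wr}/\av{w}\to_p0$, which is (I) for $\Delta_T$.
Since $w_i\le W$ and $|D_j|\av{w}\le\av{w|r|}$, we obtain (II) from
\begin{equation}\label{eq-recenter}
 |\hat\sigma_{Rj}^2-\sigma_{Rj}^2|
 =\frac{|D_j\av{w^2(D_j-2r)}|}{\av{w}}
 \le 3W|D_j|\,\frac{\av{w|r|}}{\av{w}}\to_p0 .
\end{equation}

Suppose that $\E_T[Y^2]<\infty$. Then
$v_j=\E[w_i^2r_i^2]=\E_{Tj}[w(Y-\mu_j)^2]$ is finite and positive, because
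$0<w\le W$ almost surely under $P_T$. The central limit theorem for the
centered variables $w_ir_i$ gives $U_j=(N_j/v_j)^{1/2}D_j\to_dN(0,1)$. The law
of large numbers for their squares, with \eqref{eq-recenter}, gives
$\hat\sigma_{Rj}^2\to_pv_j$. Put $s^2=v_1/N_1+v_0/N_0$ and
$a_j=(v_j/N_j)^{1/2}/s$. Then $a_1^2+a_0^2=1$ and
\[
 \frac{\hat\sigma_R^2}{s^2}
 =\sum_{j=0}^1a_j^2\,\frac{\hat\sigma_{Rj}^2}{v_j\av{w}_j}\to_p1,
 \qquad
 \frac{\hat\delta_R-\Delta_T}{s}=a_1U_1-a_0U_0 .
\]
The variables $U_0$ and $U_1$ are independent, so
$a_1U_1-a_0U_0\to_dN(0,1)$ along any subsequence on which the nonrandom unit
vector $(a_0,a_1)$ converges. Every subsequence contains one of this kind,
which proves (III) for $\Delta_T$. The equivalence with (A3) follows from the
uniqueness of limits in probability.
\end{proof}

The next proof uses Lindeberg's theorem
\citep[Theorem~27.2]{billingsley1995}. If each row of an array consists of
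independent centered variables $\zeta_i$ with $\sum_i\E[\zeta_i^2]=1$, and
$\sum_i\E[\zeta_i^2\one(|\zeta_i|>\epsilon)]\to0$ for every $\epsilon>0$, then
$\sum_i\zeta_i\to_dN(0,1)$.

\begin{proof}[Proof of Theorem~\ref{th2}]
Fix $j$, and let $I$ be an independent, uniformly chosen record of group $j$.
By \eqref{eq-weight},
\begin{equation}\label{eq-transfer}
 \E^*\av{wf(X)}=\E_{Tj}[f(X)]
\end{equation}
for nonnegative or integrable $f$, which may depend on the AD. Since
$\E^*[r_i-b_i\mid X_i]=m_j(X_i)-\mu_j$, this gives $\E^*\av{w}=1$ and
$\E^*\av{\xi}=0$. With (R1) and the conditional Markov inequality, it also
gives $\av{wb^2}\to_p0$.

\emph{Uniform integrability.} Let $\ell\in\{1,2\}$ satisfy
$\E_T|Y|^\ell<\infty$. We claim that $|\xi_I|^\ell$ is uniformly integrable over
the sample sizes. For an observed record, $|\xi_i|=w_ig_i$ with
$g(x,y)=|y-\mu_j|$ and $g_i=g(X_i,\hat Y_i)$. For a reconstructed record,
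$|\xi_i|\le w_ig_i+W\kappa_i|G_i|$ with $g(x,y)=|m_j(x)-\mu_j|$. In both cases
$\E_{Tj}[g^\ell]<\infty$. Summing over the records of either kind, conditioning
on $X_i$ and the AD, and applying \eqref{eq-transfer}, we find
\[
 \frac1{N_j}\sum_i\E\bigl[(w_ig_i)^\ell\one(w_ig_i>c)\bigr]
 \le W^{\ell-1}\E_{Tj}\bigl[g^\ell\one(Wg>c)\bigr].
\]
The right side is free of the sample sizes and vanishes as $c\to\infty$. The
variables $|\kappa_iG_i|^\ell$ are uniformly integrable by (R2) and
independence. This proves the claim.

\emph{Consistency.} If variables $A_i$ are independent given the AD, truncation
at level $c$ yields
\begin{equation}\label{eq-wlln}
 \E\bigl|\av{A}-\E^*\av{A}\bigr|
 \le cN_j^{-1/2}+2\E\bigl[|A_I|\one(|A_I|>c)\bigr].
\end{equation}
The left side therefore tends to zero when $A_I$ is uniformly integrable. Thus
$\av{w}\to_p1$, $\av{\xi}\to_p0$, and $\av{|\xi|}=O_p(1)$. Also
$\av{w|b|}^2\le\av{w}\av{wb^2}\to_p0$. As $w_ir_i=\xi_i+w_ib_i$, the three
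relations \eqref{eq-lln} hold. Conclusions (I) and (II) follow from them exactly
as in the proof of Theorem~\ref{th1}.

\emph{Studentization.} Now assume the two additional conditions, and put
$s^2=v_1/N_1+v_0/N_0$. By \eqref{eq-wlln} and the triangle inequality,
\[
 \av{\xi^2}-q_j\to_p0,\qquad
 \bigl|\av{w^2r^2}^{1/2}-\av{\xi^2}^{1/2}\bigr|
 \le\bigl(W\av{wb^2}\bigr)^{1/2}\to_p0 .
\]
Since $1/q_j\le1/v_j=O_p(1)$, conclusion (II) gives
$\hat\sigma_{Rj}^2/q_j\to_p1$. Hence
\begin{equation}\label{eq-student}
 \rho\,\hat\sigma_R/s\to_p1 .
\end{equation}
Each $\av{\xi}_j$ has conditional mean zero and conditional variance
$v_j/N_j\le s^2$, so $\av{\xi}_j/s=O_p(1)$. Therefore
\begin{equation}\label{eq-linear}
 \frac{\hat\delta_R-\Delta_T-B}{s}
 =\frac1s\left(\frac{\av{\xi}_1}{\av{w}_1}-\frac{\av{\xi}_0}{\av{w}_0}\right)
 =\frac{\av{\eta}_1-\av{\eta}_0}{s}+o_p(1),
\end{equation}
where $\eta_i=\xi_i-\E^*[\xi_i]$, so that $\av{\eta}_j=\av{\xi}_j$.

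\emph{Normality.} Given the AD, the last fraction in \eqref{eq-linear} is a sum
of independent centered terms $\pm\eta_i/(N_js)$ of total variance one. Because
$N_js^2\ge v_j$, its Lindeberg sum is at most
\[
 \sum_{j=0}^1v_j^{-1}\,
 \E^*\bigl\langle\eta^2\one(\eta^2>\epsilon^2N_jv_j)\bigr\rangle_j .
\]
The variable $\eta_I^2$ is uniformly integrable, by the claim above and the
conditional Jensen inequality. On the event $v_j\ge c$, the $j$th term thus has
expectation at most $c^{-1}\E[\eta_I^2\one(\eta_I^2>\epsilon^2N_jc)]\to0$. Since
$1/v_j=O_p(1)$, the Lindeberg sum tends to zero in probability. Every
subsequence therefore has a further subsequence along which, almost surely,
$s>0$ eventually and the sum tends to zero for all rational $\epsilon>0$. Along
it, Lindeberg's theorem applies to the conditional distributions, and bounded
convergence removes the conditioning. Thus \eqref{eq-linear} converges in
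distribution to $N(0,1)$, and \eqref{eq-student} gives \eqref{eq-clt}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop1}]
In the target trial only, replace $Y_1$ by $Y_1+1-Z$. This alters $Y_1$ only
when it is unobserved, so $(X,Y,Z)$ is unchanged in every trial. Hence (A2),
(C1), and (C2) remain true, and the source trial still satisfies (A1). However,
$\delta_T$ increases by $P_T(Z=0)>0$. An estimator has the same distribution in
the two models and cannot converge to both values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
In both examples, (A1), (A2), and (C1) are immediate, and
$\mu_0=\mu_1=\delta_T=0$. Conditions (S2), (R1), and (R2) also hold.

In Example~\ref{ex1}, we have $w_i=1$ and $N_0=N_1=t+Kn$. With sums over the
reconstructed records of group $j$, the law of large numbers across trials gives
$\sum_i\kappa_i^2/(Kn)\to_p1$. Hence
$v_j=q_j=(t+\sum_i\kappa_i^2)/N_j\to_p1$ and $\rho=1$, and
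\eqref{eq-student} yields $N_1\hat\sigma_R^2\to_p2$. Next, $N_j\bar Y_j$ equals
the sum of the $N_j$ real outcomes of group $j$ in all trials, plus
$\sum_i\kappa_iG_i$. Normal sample means are independent of the sample
variances. Given all the $\kappa_i$, the two variables $N_j^{1/2}\bar Y_j$ are
therefore independent centered normal variables, with variances
$1+\sum_i\kappa_i^2/N_j\to_p2-\lambda$. It follows that
$\hat\delta_R/\hat\sigma_R\to_dN(0,2-\lambda)$.

In Example~\ref{ex2}, the pooled probability of $X=1$ is $3/4$. The weight is
thus $2/3$ at $X=1$ and $2$ at $X=-1$. Since $\E_{Tj}[Y^2\mid X]=2$, we have
$q_j=2\E_{Tj}[w]=8/3$. The mean of $\xi_i$ is $2/3$ for a source record and
$-2/3$ for a target record, so $v_j=8/3-4/9=20/9$. Therefore $B=0$ and
$\rho^2=5/6$, and Theorem~\ref{th2} gives the stated limit.
\end{proof}

\end{document}
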